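# On the Misreporting of Economic Tail Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kou and Peng showed that Value-at-Risk (VaR) and the mean are the only elicitable distortion risk measures. This paper measures how badly the others fail. The *misreporting factor* of a risk measure is the largest factor by which a forecast can be wrong and still beat the true value in expected score, when the scoring function is chosen as well as possible. We consider bounded positive losses and distortion functions $h$ that are continuous at $0$ and $1$, and we assume no smoothness of the scoring function. The main result is that the factor is at least $1+\sup_p|h(p)-p|$ unless the risk measure is a quantile. The bound is sharp: expected shortfall at level $\alpha$ has factor exactly $1+\alpha$. The factor is infinite for range VaR, for proportional hazard transforms other than the mean, and for every proper mixture of two VaRs, however small one of the weights is. We also treat multiple scenarios. There a VaR aggregated as in Basel II has an infinite factor when it is scored on any fixed number of independent draws.

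## 1 Introduction

This paper asks how far the characterization of elicitable risk measures by Kou and Peng (2016) can be relaxed. A risk measure is elicitable if some objective function, or score, is minimized in expectation by its true value. Competing forecasts can then be ranked by their average scores (Gneiting 2011). Kou and Peng consider the risk measures that satisfy the axioms of Choquet expected utility, namely the distortion risk measures. They prove that only the mean and VaR, which includes median shortfall, are elicitable.

A regulator may need less than exact elicitability. It might be enough that the true value scores better than every forecast that is wrong by more than 10%, or by more than a factor of two. The theorem of Kou and Peng does not say whether this is possible, but one of their examples raises the question. For a particular joint score of VaR and expected shortfall (ES) at level 97.5%, they find that a bank can understate ES by 45% and still outscore a benchmark that states ES correctly (Example 2.5 of the arXiv version). How much of such an error is due to the score, and how much is unavoidable?

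We define the misreporting factor $R(\rho)$ as the best multiplicative guarantee that a score can give for $\rho$ on bounded positive losses. Let the distortion function $h$ be continuous at $0$ and $1$, and suppose that $\rho_h$ is not a quantile. The main result of the paper is that

$$R(\rho_h)\ \ge\ 1+\sup_{0\le p\le1}|h(p)-p| .$$

Equality holds for a large class of distortions. In particular $R(\mathrm{ES}_\alpha)=1+\alpha$. Thus, among the distortions considered here that put all their weight beyond level $\alpha$, only quantiles can be closer to elicitable than $\mathrm{ES}_\alpha$.

The two elicitable cases respond very differently to perturbation. A risk measure within a factor $c$ of the mean has $R\le c$. In contrast, $(1-\varepsilon)\mathrm{VaR}_{99\%}+\varepsilon\mathrm{VaR}_{95\%}$ is within a factor $1/(1-\varepsilon)$ of $\mathrm{VaR}_{99\%}$ on positive losses, yet it has $R=\infty$ for every $\varepsilon\in(0,1)$. Its level sets are almost convex, so the usual necessary condition for elicitability cannot reveal this.

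There is a large literature on exact elicitability. Weber (2006), Bellini and Bignozzi (2015), Ziegel (2016), and Delbaen et al. (2016) treat monetary, coherent, and convex risk measures. Wang and Ziegel (2015) give a short proof of the Kou–Peng theorem. Wang and Wei (2020) extend it to signed Choquet integrals, and Liu and Wang (2021) treat tail risk measures. These results rest on the convexity of level sets (Osband 1985), and they decide whether an exact score exists. We add to them a sharp bound on the error of every score.

A second line of work restores exact elicitability by enlarging the forecast; see Fissler and Ziegel (2016, 2021) and Frongillo and Kash (2021). Section 2.4 shows that auxiliary forecasts cannot improve our bound if the aim is to rank forecasts of ES itself. Brehmer and Strokorb (2019) prove a negative result in a similar spirit for a different class of functionals, which includes the tail index.

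Our upper bounds build on comparisons between distortion risk measures and expectiles (Delbaen 2013; Ziegel 2016; Tadese and Drapeau 2020). It is also known that the sum of the $k$ largest coordinates of a nonnegative vector, a discrete form of ES, is within a factor two of an Orlicz norm; see, e.g., Kesselheim, Molinaro, and Singla (2024). These comparisons concern particular elicitable functionals, whereas our lower bounds hold for all scores.

Section 2 presents the main results. Section 3 treats multiple models, Section 4 applies the results to the Basel Accords, and Section 5 contains comments. The longer proofs are in the appendices.

## 2 Main Results

### 2.1 Distortion Risk Measures

Let $\mathcal P$ be the set of distributions of bounded losses $Y$ with $P(Y>0)=1$. A distortion function is a nondecreasing $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. For a bounded nonnegative loss with distribution $F$, put

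$$\rho_h(F):=\int_0^\infty h(\bar F(y))\,dy,\qquad \bar F:=1-F .$$

Up to a positive constant, which does not affect the misreporting factor, these are the risk measures that satisfy Axioms A1–A5 of Kou and Peng (2016). We assume throughout that

$$h(0+)=0\quad\text{and}\quad h(1-)=1. \tag{C}$$

Condition (C) excludes weight on the essential supremum and infimum. It holds whenever the risk measure is finite for a normal loss, and it implies $\rho_h>0$ on $\mathcal P$. Inside $(0,1)$, the function $h$ may have arbitrary jumps and flat pieces.

We say that $h$ is of *quantile type* if, for some $\beta\in(0,1)$, $h=0$ on $[0,\beta)$ and $h=1$ on $(\beta,1]$. The choice $h(\beta)=0$ gives $\mathrm{VaR}_{1-\beta}$, the left quantile. Other values of $h(\beta)$ only change the convention used when the quantile is not unique.

For $\alpha\in(0,1)$, $\mathrm{ES}_\alpha$ corresponds to $h(p)=\min\{p/(1-\alpha),1\}$. We will use the formula of Rockafellar and Uryasev (2002),

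$$\mathrm{ES}_\alpha(Y)=\min_{v\in\mathbb R}\Big\{v+\frac{E(Y-v)^+}{1-\alpha}\Big\}. \tag{1}$$

### 2.2 The Misreporting Factor

An objective function is a map $S:(0,\infty)^2\to\mathbb R$ such that $S(x,F):=\int S(x,y)\,dF(y)$ is well defined and finite for all $x>0$ and $F\in\mathcal P$. A forecast $x$ *beats* a forecast $t$ under $F$ if

$$S(x,F)<S(t,F),\qquad\text{or}\qquad S(x,F)=S(t,F)\ \text{ and }\ x<t .$$

Ties go to the smaller forecast because Kou and Peng define elicitability through the smallest minimizer of the expected score.

**Definition 2.1.** For $\rho:\mathcal P\to(0,\infty)$, let $R(\rho,S)\in[1,\infty]$ be the smallest $r\ge1$ such that, for every $F\in\mathcal P$, every forecast that beats $\rho(F)$ under $F$ lies between $\rho(F)/r$ and $r\rho(F)$. The *misreporting factor* of $\rho$ is

$$R(\rho):=\inf_S R(\rho,S).$$

Thus $R(\rho,S)=1$ exactly when $S$ elicits $\rho$ in the sense of Kou and Peng. The definition asks little of $S$. The expected score need not have a minimizer, and two wrong forecasts may be ranked in either order.

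### 2.3 Main Result

Define

$$d_+:=\sup_p\,(h(p)-p),\qquad d_-:=\sup_p\,(p-h(p)).$$

By (C), $d_-<1$. Let $\mathcal H\subset\mathcal P$ be the set of *histograms*, the distributions whose density is a step function that is positive on some interval $(0,b)$ and zero elsewhere.

**Theorem 2.1.** *Let $h$ satisfy (C) and not be of quantile type. Then*

$$R(\rho_h)\ \ge\ \max\Big\{1+d_+,\ \frac1{1-d_-}\Big\}\ \ge\ 1+\sup_p|h(p)-p| . \tag{2}$$

*Moreover, $R(\rho_h)=\infty$ in each of the following cases:*

*(i) $h(p)=0$ for some $p>0$.*

*(ii) $h>0$ on $(0,1]$, and there is $\gamma\ne1$ such that $h(\lambda p)/h(p)\to\lambda^\gamma$ as $p\downarrow0$ for all $\lambda\in(0,1)$.*

*All these statements remain true if $\mathcal P$ is replaced by $\mathcal H$ in Definition 2.1.*

*Proof.* See Appendix A. ∎

By the last statement, the lower bounds do not depend on atoms or on nonunique quantiles. They apply to every class of loss distributions that contains $\mathcal H$.

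The next theorem shows that both terms of the maximum in (2) are sharp. For $K>0$, put $h_K(p):=Kp/(1+(K-1)p)$.

**Theorem 2.2.** *Let $h$ satisfy (C). Suppose that, for some $K>0$, $h(p)$ lies between $Kp$ and $h_K(p)$ for all $p\in[0,1]$. Then*

$$R(\rho_h)=1+d_+\ \text{ if }K\ge1,\qquad R(\rho_h)=\frac1{1-d_-}\ \text{ if }K\le1 .$$

*This value is approached by objective functions under which no understatement beats the true value. In particular, $K=1/(1-\alpha)$ gives*

$$R(\mathrm{ES}_\alpha)=1+\alpha,\qquad \alpha\in(0,1).$$

*Proof.* See Appendix B. ∎

If $h(1-\alpha)=1$, then $d_+\ge\alpha$. The two theorems therefore give the following.

**Corollary 2.1.** *Among the distortions that satisfy (C) and $h(1-\alpha)=1$ and are not of quantile type, that of $\mathrm{ES}_\alpha$ minimizes the misreporting factor.*

The main difficulty in Theorem 2.1 is that $h$ is neither concave nor continuous in general. The proof has three steps.

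1. We mix rare losses of widely different sizes. If $h$ is positive and $R$ is finite, this forces $h$ to be linear near $0$ in an averaged sense.
2. We mix a sure loss, with weight $q$, and one rare loss of the same risk. By the first step, the risk changes by at least the factor $1+h(q)-q$, upward or downward. This gives (2).
3. If $h$ vanishes near $0$ and then jumps, mixing can be almost harmless. We show that each difference $S(t,\cdot)-S(x,\cdot)$ must then be constant outside a certain interval. These intervals fail to fit together when the differences are added.

**Example 2.1.** Expected shortfall. A sure loss of $1$ has $\mathrm{ES}_{97.5\%}=1$. So does a loss that equals $10$ with probability $0.25\%$ and $0$ otherwise. Their mixture with weights $2.5\%$ and $97.5\%$ has $\mathrm{ES}_{97.5\%}=1.8775$. Losses of moderate size therefore account for most of the exact factor $1.975$.

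**Example 2.2.** Other exact values. Theorem 2.2 applies with $K=1+\theta$ to the Gini distortion $h(p)=p+\theta p(1-p)$, $0<\theta\le1$, and gives $R=1+\theta/4$. It applies with $K=n$ to the expected maximum of $n\ge2$ independent copies, $h(p)=1-(1-p)^n$, because $(1-p)^{n-1}(1+(n-1)p)\le1$. In that case $R=1+(n-1)n^{-n/(n-1)}$.

**Example 2.3.** Infinite factors. Case (i) covers the range VaR of Cont, Deguest, and Scandolo (2010), the average of $\mathrm{VaR}_u$ over $u\in[a,b]$ with $0<a<b<1$. It also covers every proper mixture of two or more VaRs at finitely many distinct levels in $(0,1)$. Case (ii) covers the proportional hazard transform $h(p)=p^\gamma$ with $\gamma\ne1$. It also covers MINMAXVAR (Cherny and Madan 2009) with parameter $a>0$, for which $\gamma=1/(1+a)$.

### 2.4 Co-elicitability

Fissler and Ziegel (2016) show that $(\mathrm{VaR}_\alpha,\mathrm{ES}_\alpha)$ is co-elicitable. For forecasts $(v,x)$ with $0<v\le x$, their objective functions have the form

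$$S(v,x,y)=(1_{\{y\le v\}}-\alpha)(g(v)-g(y))+\varphi(x)+\varphi'(x)\Big(v-x+\frac{(y-v)^+}{1-\alpha}\Big). \tag{3}$$

Here $g$ is nondecreasing, and $\varphi'$ is positive and strictly decreasing. The example of Kou and Peng uses one member of this family. The next result shows that an error of roughly the size they found is unavoidable, although on positive losses its direction can be controlled.

**Proposition 2.1.** *Let $\alpha\in(0,1)$.*

*(i) Take any objective function for forecasts that consist of a value $x>0$ for $\mathrm{ES}_\alpha$ and an arbitrary auxiliary report. For every $r\in(1,1+\alpha)$, there are $F\in\mathcal H$ and two forecasts with the following properties. The first states $\mathrm{ES}_\alpha(F)$ correctly. The second misstates it by a factor greater than $r$, and its expected score is no larger.*

*(ii) Take any objective function of the form (3), and let $1<r<1/(1-\alpha)$. Under a sure loss, some forecast that overstates $\mathrm{ES}_\alpha$ by the factor $r$ scores strictly better than some forecast that states it correctly.*

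*(iii) Let $\eta\in(0,1)$, and take $g=0$ and $\varphi(x)=-x^{-N}$ in (3), with $N$ sufficiently large. Under every $F\in\mathcal P$, every forecast with $x=\mathrm{ES}_\alpha(F)$ scores strictly better than every forecast with $x\le(1-\eta)\mathrm{ES}_\alpha(F)$.*

*Proof.* (i) Fix one admissible auxiliary report for each $x$. This gives an objective function of $(x,y)$ alone, to which Theorem 2.1 applies.

(ii) Let the loss be $1$. Choose $v>0$ so small that $c:=v+(1-v)/(1-\alpha)>r$. The first term of (3) is nonnegative and $\varphi$ is concave, so

$$S(v,1,1)\ge\varphi(1)+\varphi'(1)(c-1)\ge\varphi(c)>\varphi(r)+\varphi'(r)(1-r)=S(1,r,1).$$

(iii) This is one of the homogeneous scores of Nolde and Ziegel (2017), so we may assume $\mathrm{ES}_\alpha(F)=1$. Then $EY\le1$, and hence $S(v,1,F)\le N/(1-\alpha)$ for $0<v\le1$. For $x\le1-\eta$ and $N\ge1/\eta$, formula (1) gives

$$S(v,x,F)\ge x^{-N-1}\big(N(1-x)-x\big)\ge(1-\eta)^{-N-1}(N\eta-1).$$

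The right side exceeds $N/(1-\alpha)$ for large $N$. ∎

## 3 Extension to Multiple Models

Kou and Peng combine the measurements under $m$ scenarios into one number, $f(\rho_1(F_1),\dots,\rho_m(F_m))$. Their aggregation function is $f(v)=s\sup_{w\in\mathcal W}\sum_iw_iv_i$, where $s>0$ and $\mathcal W$ is a set of priors. They take each $\rho_i$ to be a median shortfall, so that it is elicitable under its own scenario. We ask whether the aggregate number can be scored.

The objective function now depends on one forecast $x>0$ and on data from all the scenarios. Definition 2.1 is otherwise unchanged.

**Theorem 3.1.** *Let $f:(0,\infty)^m\to(0,\infty)$ be continuous. Suppose that, for at least two indices $i$, $f(v)\to\infty$ as $v_i\to\infty$ with the other coordinates fixed. Let*

$$\rho(F_1,\dots,F_m)=f\big(\mathrm{VaR}_{\alpha_1}(F_1),\dots,\mathrm{VaR}_{\alpha_m}(F_m)\big),\qquad F_i\in\mathcal P,\ \alpha_i\in(0,1).$$

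*Suppose the data consist of $n$ draws from each $F_i$, all independent. Then $R(\rho)=\infty$ for every $n$.*

*Proof.* Let the two indices be $1$ and $2$, and suppose $R(\rho,S)<r<\infty$. Put $t=f(1,\dots,1)$ and $x=rt$. By continuity there are $b_1,b_2>1$ with

$$f(b_1,1,\dots,1)=f(1,b_2,1,\dots,1)=x.$$

Let $F_i=(1-p_i)\delta_1+p_i\delta_{b_i}$ for $i=1,2$, and let $F_i=\delta_1$ for $i>2$. Put $\beta_i=1-\alpha_i$. For $i=1,2$, $\mathrm{VaR}_{\alpha_i}(F_i)$ equals $1$ if $p_i\le\beta_i$, and it equals $b_i$ otherwise.

The expected score of $t$ minus that of $x$ is a polynomial $D(p_1,p_2)$. It satisfies $D\le0$ where $\rho=t$, and $D>0$ where $\rho=x$. For $p_1\le\beta_1$, the value of $\rho$ switches from $t$ to $x$ at $p_2=\beta_2$, so $D(p_1,\beta_2)=0$. Since $D$ is a polynomial, this holds for all $p_1$. But $\rho=x$ at $(p_1,p_2)=(1,\beta_2)$, which is a contradiction. ∎

The theorem covers the aggregation function of Kou and Peng whenever at least two scenarios each receive positive weight under some prior.

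For averages of ES the factor stays finite. It can be computed exactly when the dependence between the scenarios is unrestricted.

**Theorem 3.2.** *Let $\rho=\sum_{i=1}^mw_i\mathrm{ES}_\alpha(Y_i)$, with all $w_i>0$ and $\alpha\in(0,1)$. Suppose the data consist of one vector $(Y_1,\dots,Y_m)$ of bounded positive losses with an arbitrary joint distribution. Then*

$$R(\rho)=\min\Big\{1+m\alpha,\ \frac1{1-\alpha}\Big\}.$$

*Proof.* See Appendix C. ∎

## 4 Application to the Basel Accords

The table collects the factors relevant to the capital rule for trading books.

| Reported number | Factor | Source |
|---|---|---|
| VaR or median shortfall, one model | $1$ | Kou and Peng (2016) |
| $\mathrm{ES}_{97.5\%}$, one model | $1.975$ | Theorem 2.2 |
| Range VaR, or a proper mixture of two VaRs | $\infty$ | Theorem 2.1 |
| 60-day average of $\mathrm{ES}_{97.5\%}$, arbitrary dependence | $40$ | Theorem 3.2 |
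| Basel II charge built on VaR or median shortfall, independent draws | $\infty$ | Theorem 3.1 |

Under one model, the move from VaR to ES costs a factor just below two. An error by the factor $1.975$ is an overstatement of 97.5% or an understatement of 49.4%. The 45% understatement found by Kou and Peng is thus close to the size of error that every score must allow in at least one direction. The joint scores (3) are far from optimal for this purpose, since they allow overstatement by any factor below $40$.

Aggregation removes the advantage of VaR. The Basel II charge is the larger of the latest VaR and a multiple of the 60-day average VaR, so Theorem 3.1 applies to it. For the 60-day average of ES, the optimal factor $40$ is already approached by scoring a multiple of the mean loss, which ignores the tail. Both facts support scoring the daily inputs of the capital formula separately, as Kou and Peng's requirement of elicitability under each scenario allows.

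## 5 Comments

(i) Condition (C) cannot simply be dropped from Theorem 2.1. Let $\rho=\theta\operatorname{ess\,sup}Y+(1-\theta)EY$ and $S(x,y)=(y-x/\theta)^+$. The true value has expected score $0$, so it is beaten only by smaller forecasts $x\ge\theta\operatorname{ess\,sup}Y$. Hence $R(\rho)\le1/\theta$, which is less than $1+d_+=1+\theta$ for $\theta$ near $1$.

(ii) The misreporting factor is a worst case over losses with no common upper bound, and it concerns expected scores. Narrower classes of distributions may allow smaller factors. The nearly optimal scores in Appendix B are steep, and we make no claim about their behavior in finite samples.

(iii) The argument with losses of widely different sizes is related to the classical question of when a Lorentz space is an Orlicz space (Lorentz 1961; Montgomery-Smith 1992), where near-linearity also appears. Equivalence up to constants gives neither the sharp value in (2) nor the infinite factor for mixtures of VaRs.

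(iv) We have not determined $R(\rho_h)$ for every $h$. Outside Theorem 2.2 and the infinite cases, (2) is only a lower bound.

## Appendix A. Proof of Theorem 2.1

Write $\rho=\rho_h$. In this appendix, $R(\rho,S)$ and $R:=R(\rho)$ are computed over $\mathcal H$. This can only decrease them, so it suffices to prove the theorem in this form. Put

$$D_{t,x}(y):=S(t,y)-S(x,y),\qquad D_{t,x}(F):=\int D_{t,x}\,dF .$$

**Lemma A.1.** *Let $R(\rho,S)<r$ and $x\ge rt$. For $F\in\mathcal H$,*

$$\rho(F)\le t\ \Rightarrow\ D_{t,x}(F)\le0,\qquad\quad \rho(F)\ge x\ \Rightarrow\ D_{t,x}(F)>0 .$$

*Proof.* If $\rho(F)=t$, then $x$ does not beat $t$, so $D_{t,x}(F)\le0$. If $\rho(F)=x$, then $t$ does not beat $x$. Since $t<x$, this gives $D_{t,x}(F)>0$.

The set $\mathcal H$ is convex, and by scaling $\rho$ takes every positive value on it. The survival function of a histogram decreases strictly until it reaches $0$, and $h$ is continuous at $0$. Hence $h$ is continuous at $\bar F(y)$ for all but countably many $y>0$. By dominated convergence, $\rho$ is continuous on every closed segment in $\mathcal H$.

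Suppose $\rho(F)<t$ and $D_{t,x}(F)>0$. Choose $G\in\mathcal H$ with $\rho(G)=x$. Then $D_{t,x}>0$ on the whole segment from $F$ to $G$. That segment contains a distribution with $\rho=t$, which is a contradiction. The case $\rho(F)>x$ follows in the same way, with $\rho(G)=t$. ∎

Next we pass to distributions with finite support. Let $h^\pm(p):=h(p\pm)$ on $(0,1)$, with $h^\pm(0)=0$ and $h^\pm(1)=1$, and put $\rho^\pm:=\rho_{h^\pm}$. Let $U_a$ be the uniform distribution on $(0,a)$. For $G$ with finite support in $[0,M]$ and $0<\varepsilon<1$, define

$$G^\varepsilon:=(1-\varepsilon)\,G*U_\varepsilon+\varepsilon\,U_{M+1}\in\mathcal H .$$

For fixed $M$, the map $G\mapsto G^\varepsilon$ preserves mixtures. As $\varepsilon\downarrow0$, the survival function of $G^\varepsilon$ converges to $\bar G$ outside a finite set. Fatou's lemma and (C) therefore give

$$\rho^-(G)\le\liminf_{\varepsilon\downarrow0}\rho(G^\varepsilon)\le\limsup_{\varepsilon\downarrow0}\rho(G^\varepsilon)\le\rho^+(G). \tag{4}$$

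**Lemma A.2.** *Suppose $R<\infty$. Let $F_1,\dots,F_n$ have finite support in $[0,\infty)$ and satisfy $\rho^-(F_i)=\rho^+(F_i)=1$. Then every mixture $F$ of them satisfies $\rho^-(F)\le R$ and $\rho^+(F)\ge1/R$.*

*Proof.* Suppose $\rho^-(F)>R$. Choose $S$, $r$, and $t>1$ such that $R(\rho,S)<r$ and $rt<\rho^-(F)$. By (4), for small $\varepsilon$ we have $\rho(F_i^\varepsilon)\le t$ for all $i$, and $\rho(F^\varepsilon)\ge rt$. Lemma A.1 gives $D_{t,rt}(F_i^\varepsilon)\le0$ for all $i$, and $D_{t,rt}(F^\varepsilon)>0$. This is impossible, because $F^\varepsilon$ is a mixture of the $F_i^\varepsilon$.

Suppose $\rho^+(F)<1/R$. Choose $S$, $r$, and $x<1$ such that $R(\rho,S)<r$ and $\rho^+(F)<x/r$. For small $\varepsilon$ we get $D_{x/r,x}(F_i^\varepsilon)>0$ for all $i$, and $D_{x/r,x}(F^\varepsilon)\le0$. This is again impossible. ∎

We apply Lemma A.2 to $\delta_1$ and to the two-point distributions

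$$B_p:=(1-p)\,\delta_0+p\,\delta_{1/h(p)},$$

where $h$ is continuous at $p$ and $h(p)>0$. All of these have $\rho^-=\rho^+=1$. Mixing a point mass with a two-point distribution is also the starting point in Kou and Peng (2016), Ziegel (2016), and Wang and Ziegel (2015).

Let $\mathcal G$ be the set of $p\in(0,1)$ such that $h$ is continuous at $\lambda p$ for every rational $\lambda\in(0,1]$. Its complement in $(0,1)$ is countable, and $\lambda\mathcal G\subset\mathcal G$ for each such $\lambda$. In the next lemma, limits are taken as $p\downarrow0$ within $\mathcal G$.

**Lemma A.3.** *Suppose $R<\infty$ and $h>0$ on $(0,1]$. For every integer $n\ge1$,*

$$\frac1R\le\liminf\frac{n\,h(p/n)}{h(p)}\le\limsup\frac{n\,h(p/n)}{h(p)}\le R. \tag{5}$$

*For every rational $\lambda\in(0,1)$,*

$$\liminf\frac{h(\lambda p)}{h(p)}\le\lambda\le\limsup\frac{h(\lambda p)}{h(p)} . \tag{6}$$

*Proof.* Take a sequence in $\mathcal G$ that tends to $0$ and along which $h(p/n)/h(p)$ converges, say to $c$. Choose $p_1>\dots>p_n$ from this sequence. Put $b_0=0$, $b_i=1/h(p_i)$, and $F=\frac1n\sum_iB_{p_i}$. Then

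$$\rho^\pm(F)=\sum_{i=1}^n(b_i-b_{i-1})\,h^\pm\Big(\frac{p_i+\dots+p_n}{n}\Big).$$

Let $p_n$, then $p_{n-1}$, and finally $p_1$ tend to $0$ along the sequence. After the limits in $p_n,\dots,p_{i+1}$ have been taken, the $i$th term equals $(b_i-b_{i-1})h(p_i/n)$, because $p_i\in\mathcal G$. This tends to $c$ as $p_i\to0$, since $h(0+)=0$. Hence both $\rho^-(F)$ and $\rho^+(F)$ have iterated limit $nc$. Lemma A.2 gives $1/R\le nc\le R$, which proves (5).

Suppose the upper limit in (6) is less than some $\mu<\lambda$. By telescoping, $\limsup h(\lambda^kp)/h(p)\le\mu^k$ for every $k$. Take $n=\lceil\lambda^{-k}\rceil$, so that $h(p/n)\le h(\lambda^kp)$. Then (5) gives $1/R\le n\mu^k\le2(\mu/\lambda)^k$, which fails for large $k$.

Suppose the lower limit in (6) exceeds some $\mu>\lambda$. With $n=\lfloor\lambda^{-k}\rfloor$, the same argument gives $R\ge n\mu^k\ge\frac12(\mu/\lambda)^k$. This also fails for large $k$. ∎

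The following lemma treats the case that mixing alone cannot settle.

**Lemma A.4.** *Let $\beta\in(0,1)$. Suppose $h=0$ on $[0,\beta)$ and $J:=h(\beta+)\in(0,1)$. Then $R=\infty$.*

*Proof.* Suppose $R(\rho,S)<r<\infty$, and put $\alpha=1-\beta$.

First, we show that for $x\ge rt$ the function $D=D_{t,x}$ is almost everywhere constant on each of the intervals

$$\Big(0,\ \frac tJ\Big)\qquad\text{and}\qquad\Big(\frac{x-(1-J)t}{J},\ \infty\Big). \tag{7}$$

The function $D$ is integrable on bounded intervals, because uniform distributions are histograms. In this step, $a$, $y$, and $b$ denote positive Lebesgue points of $D$. If $G$ is supported on finitely many such points, then $D(G^\varepsilon)\to D(G)$. By (4) and Lemma A.1,

$$\rho^+(G)<t\ \Rightarrow\ D(G)\le0,\qquad\quad\rho^-(G)>x\ \Rightarrow\ D(G)\ge0. \tag{8}$$

Let $a<t$ and $(1-J)a+Jb>x$, and consider $G=(1-p)\delta_a+p\delta_b$. For $p<\beta$ we have $\rho^+(G)=a<t$. For $p>\beta$ we have $\rho^-(G)\ge a+J(b-a)>x$. Letting $p\to\beta$ from both sides in (8) gives

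$$\alpha D(a)+\beta D(b)=0. \tag{9}$$

Any $b>x/J$ can be paired with every $a<t$. Hence $D(a)$ has the same value $A$ for all $a<t$. Any $b$ in the second interval of (7) can be paired with some $a<t$, so $D(b)=-\alpha A/\beta$ there.

It remains to treat $y\in[t,t/J)$. Choose $a<t$ with $(1-J)a+Jy<t$, and choose $b>x/J$. For small $\sigma>0$ and any $\eta\in(0,\beta)$, the distribution

$$G=(\alpha-\sigma)\delta_a+(\sigma+\eta)\delta_y+(\beta-\eta)\delta_b$$

has $\rho^+(G)=a+(y-a)h^+(\beta+\sigma)<t$. Thus $D(G)\le0$. Letting $\eta\downarrow0$ and using (9), we obtain $D(y)\le A$.

On the other hand, $G'=(\alpha-\sigma)\delta_y+(\beta+\sigma)\delta_b$ has $\rho^-(G')\ge Jb>x$. Thus $D(G')\ge0$. Letting $\sigma\downarrow0$ and using (9), we obtain $D(y)\ge A$. This proves the claim.

Second, we add such differences. Put $E_{t,x}(u):=D_{t,x}(u/J)$ and $\theta:=1-(1-J)r^{-3}\in(0,1)$. By (7), whenever $r\le x/t\le r^3$,

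$$E_{t,x}\ \text{ is a.e. constant on }(0,t)\text{ and a.e. constant on }(\theta x,\infty). \tag{10}$$

For each $z\in[r,r^2]$ we have $E_{1,r^3}=E_{1,z}+E_{z,r^3}$. By (10), $E_{1,r^3}$ is therefore a.e. constant on $(\theta z,z)$. These open intervals cover $(\theta r,r^2)$, so $E_{1,r^3}$ is a.e. constant on $(\theta r,r^2)$. By (10) again, so is

$$E_{r,r^2}=E_{1,r^3}-E_{1,r}-E_{r^2,r^3}.$$

But $E_{r,r^2}$ is also a.e. constant on $(0,r)$ and on $(\theta r^2,\infty)$, and both intervals overlap $(\theta r,r^2)$. Hence it is a.e. constant on $(0,\infty)$. Then $D_{r,r^2}(F)$ has the same value for all $F\in\mathcal H$, which contradicts Lemma A.1. ∎

*Proof of Theorem 2.1.* There are two cases.

Case 1: $h(p)=0$ for some $p>0$. Let $\beta=\sup\{p:h(p)=0\}$, which lies in $(0,1)$ by (C). Since $h$ is not of quantile type, $h(\beta+)<1$. If $h(\beta+)>0$, then Lemma A.4 gives $R=\infty$.

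Suppose $h(\beta+)=0$. Take a continuity point $p>\beta$ of $h$, and put $\lambda=(\beta/p)^2$ and $F=(1-\lambda)\delta_1+\lambda B_p$. Since $\lambda p<\beta$, we have $\rho^+(F)=h^+(1-\lambda+\lambda p)$. This tends to $h(\beta+)=0$ as $p\downarrow\beta$, so Lemma A.2 rules out $R<\infty$. This proves (i), and (2) holds trivially.

Case 2: $h>0$ on $(0,1]$. Suppose $R<\infty$. Under the hypothesis of (ii), (5) would give $1/R\le n^{1-\gamma}\le R$ for all $n$, which is impossible. This proves (ii).

To prove (2), take a rational $q\in(0,1)$, and put $\lambda=1-q$ and $F=q\delta_1+\lambda B_p$ with $p\in\mathcal G$. As $p\downarrow0$,

$$\rho^\pm(F)=h^\pm(q+\lambda p)+\Big(\frac1{h(p)}-1\Big)h(\lambda p)=h(q+)+\frac{h(\lambda p)}{h(p)}+o(1).$$

Lemma A.2 and (6) then give

$$\frac1R\le h(q+)+1-q\le R .$$

Approximate an arbitrary $q\in(0,1)$ by rationals, from above for the upper bound and from below for the lower bound. This gives $1/R\le1+h(q)-q\le R$. Hence $R\ge1+d_+$ and $R\ge1/(1-d_-)\ge1+d_-$. ∎

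## Appendix B. Proof of Theorem 2.2

The next lemma obtains a score by integrating an identification function, as in Osband (1985). The steep weight $u^N$ is what yields the exact constant. The observation $y$ may be a vector.

**Lemma B.1.** *Let $V(u,y)$, $u\ge0$, be measurable, with $0<V(0,F)<\infty$ for all distributions $F$ under consideration. Suppose there are constants $0<c_1\le c_2$ such that*

$$c_1(u'-u)\le V(u,y)-V(u',y)\le c_2(u'-u)\qquad\text{for all }y\text{ and }u<u'.$$

*Let $T(F)>0$ be the unique zero of $V(\cdot,F)$. Suppose $aT\le\rho\le bT$ for constants $0<a\le b$, and define*

$$S_N(x,y):=-\int_0^{x/b}u^NV(u,y)\,du .$$

*Then no forecast below $\rho(F)$ beats $\rho(F)$, and $\limsup_{N\to\infty}R(\rho,S_N)\le b/a$.*

*Proof.* Write $T=T(F)$. Since $V(u,F)>0$ for $u<T$, the function $S_N(\cdot,F)$ is negative and strictly decreasing on $(0,bT]$. This interval contains $\rho(F)$. Hence no smaller forecast beats $\rho(F)$, and $S_N(\rho(F),F)<0$.

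For $z>1$, the slope bounds give

$$S_N(zbT,F)\ge T^{N+2}\Big[c_1\int_1^zu^N(u-1)\,du-c_2\int_0^1u^N(1-u)\,du\Big].$$

Fix $\eta>0$. For all large $N$, independently of $F$, the bracket is positive for every $z\ge1+\eta$. A forecast that beats $\rho(F)$ is then less than $(1+\eta)bT$, which is at most $(1+\eta)(b/a)\rho(F)$. ∎

With $V(u,y)=y-u$, the lemma shows that $a\,EY\le\rho\le b\,EY$ implies $R(\rho)\le b/a$. This is the stability of the mean stated in the introduction.

*Proof of Theorem 2.2.* Since $h>0$ on $(0,1]$, it is not of quantile type. Theorem 2.1 gives the lower bounds.

For the upper bounds, let $\ell(z)=Kz^+-(-z)^+$ and $V(u,y)=\ell(y-u)$. This $V$ satisfies the hypotheses of Lemma B.1. The zero $T$ is an expectile, and it is characterized by

$$K\int_T^\infty\bar F(y)\,dy=\int_0^T(1-\bar F(y))\,dy. \tag{11}$$

Suppose $K\ge1$, so that $h_K(p)\le h(p)\le Kp$. Use $h(p)\le p+d_+$ for the integral over $[0,T]$, and $h(p)\le Kp$ for the rest. By (11),

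$$\rho_h(F)\le\int_0^T\bar F+d_+T+K\int_T^\infty\bar F=(1+d_+)T .$$

The inequality $T\le\rho_{h_K}$ is due to Ziegel (2016) and Delbaen (2013), and we recall Delbaen's argument. Since $\ell$ is sublinear, $T$ is sublinear as a functional of the loss. Also $T(1_A)=h_K(P(A))$. For $Y=\sum_ic_i1_{A_i}$, with $c_i>0$ and nested events $A_i$, it follows that

$$T(Y)\le\sum_ic_i\,h_K(P(A_i))\le\rho_h(Y).$$

Both $T$ and $\rho_h$ are continuous under uniform convergence, so $T\le\rho_h$ on $\mathcal P$. Lemma B.1 gives $R(\rho_h)\le1+d_+$.

Suppose $K\le1$, so that $Kp\le h(p)\le h_K(p)$. Now $\ell$ and $T$ are superlinear, and the same argument gives $\rho_h\le T$. The bounds $h(p)\ge p-d_-$ and $h(p)\ge Kp$, together with (11), give $\rho_h\ge(1-d_-)T$. Lemma B.1 gives $R(\rho_h)\le1/(1-d_-)$.

Finally, $\mathrm{ES}_\alpha$ has $h(p)=\min\{Kp,1\}$ with $K=1/(1-\alpha)$. This lies between $h_K(p)$ and $Kp$, and $d_+=\alpha$. ∎

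## Appendix C. Proof of Theorem 3.2

Replacing $Y_i$ by $w_iY_i$, we may assume that all $w_i=1$. Put $\beta=1-\alpha$. Note that $1+m\alpha\le1/\beta$ exactly when $m\beta\le1$.

First, we prove the upper bounds. Since $\sum_iEY_i\le\rho\le\beta^{-1}\sum_iEY_i$, Lemma B.1 with $V(u,y)=\sum_iy_i-u$ gives $R(\rho)\le1/\beta$.

Now take

$$V(u,y)=\sum_i(y_i-\alpha u)^+-\beta u,$$

and let $T$ be the zero of $V(\cdot,F)$. Formula (1) with $v=\alpha T$ gives

$$\rho\le m\alpha T+\beta^{-1}\sum_iE(Y_i-\alpha T)^+=(1+m\alpha)T.$$

To see that $T\le\rho$, let $x_i=\mathrm{ES}_\alpha(Y_i)$, $A_i=\{Y_i>\alpha x_i\}$, and $p_i=P(A_i)$. If $p_i\le\beta$, then $E[Y_i1_{A_i}]\le\beta x_i$, because $Y_i\ge0$. If $p_i>\beta$, then $E[Y_i1_{A_i}]\le p_ix_i$, because the mean of an upper tail decreases as the tail grows. In both cases,

$$E(Y_i-\alpha x_i)^+=E[Y_i1_{A_i}]-\alpha p_ix_i\le\beta x_i .$$

Since $x_i\le\rho=\sum_jx_j$, it follows that $V(\rho,F)\le0$, so $T\le\rho$. Lemma B.1 gives $R(\rho)\le1+m\alpha$.

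Second, we prove the lower bound. Suppose that finitely many joint distributions have the same value $t$ of $\rho$, and that a mixture of them has value $x>t$. Then $R(\rho)\ge x/t$. Otherwise, for some $S$, the difference $S(t,\cdot)-S(x,\cdot)$ would have nonpositive expectation under each component and positive expectation under the mixture. We may use nonnegative losses here. Indeed, adding $\varepsilon$ to every coordinate adds $m\varepsilon$ to both $t$ and $x$, and we can let $\varepsilon\downarrow0$.

Let $F_j$ be the point mass at the $j$th unit vector $e_j$, for $j=1,\dots,m$. For $0<p<\beta$, let $F_0=(1-p)\delta_0+p\,\delta_{(\beta/p)e_1}$. Each of these distributions has $\rho=1$.

If $m\beta\ge1$, mix $F_1,\dots,F_m$ with equal weights. Each coordinate then has $\mathrm{ES}_\alpha=1/(m\beta)$, so $\rho=1/\beta$.

If $m\beta<1$, give weight $\beta$ to each of $F_1,\dots,F_m$ and weight $1-m\beta$ to $F_0$. Then $\mathrm{ES}_\alpha(Y_i)=1$ for $i\ge2$, and

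$$\mathrm{ES}_\alpha(Y_1)=1+(1-m\beta)\Big(1-\frac p\beta\Big).$$

As $p\downarrow0$, the value of $\rho$ tends to $m+1-m\beta=1+m\alpha$. ∎
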